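# A Direct Proof of the Nondegenerate Maximum Principle under an Integral-type Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

When an optimal trajectory starts on the boundary of a state constraint, the maximum principle can be satisfied by multipliers that say nothing about the trajectory. Lopes, Fontes and de Pinho showed that nondegenerate multipliers exist under an inward pointing condition of integral type, for problems with a fixed initial state and data that are Lipschitz in the state. Their proof uses convexity of the velocity sets near the initial point, and passes to the limit in a sequence of approximating problems.

We prove their theorem, under the same hypotheses, by applying the standard maximum principle once. No approximating problems, additional state variables or limits of multipliers are needed. A second argument, which does pass to a limit, shows that the convexity hypothesis can be dropped.

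*Keywords:* optimal control; maximum principle; state constraints; degeneracy; constraint qualifications.
*MSC:* 49K15

## 1. INTRODUCTION

In the maximum principle for problems with state constraints, the multiplier of the constraint is a measure [1, 2, 3]. If the initial state is fixed on the boundary of the constraint, an atom of this measure at the initial time can cancel the adjoint arc. The conditions then hold at every admissible process. Many constraint qualifications are known to guarantee that other multipliers exist; see [4, 5, 6, 7, 8, 9, 10] and the survey [11].

Ferreira, Fontes and Vinter [6] require a control that points further into the constraint set than the optimal one, at almost every instant near the initial time. Lopes, Fontes and de Pinho [12, Theorem 4.1] require this only on average over initial intervals. Their proof follows the plan of [6]. It removes the state constraint on shrinking intervals, adds a state variable, and applies the maximum principle to each of the resulting problems. It then extracts limits of the adjoint arcs and measures, recovers each necessary condition in the limit, and excludes degeneracy by estimating the additional adjoint variable. The later work of Fusco and Motta [13], under a pointwise condition, also uses a sequence of problems.

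Here we use a single auxiliary problem. The initial state is allowed to move along a curve that enters the constraint set, so that the transversality condition excludes the degenerate multipliers. To preserve optimality, the control is switched off at early times for trajectories that are not very close to the optimal one. The switch changes neither the adjoint inclusion nor the maximization condition. Its Lipschitz constant is not integrable in time, but this is harmless, because the standard maximum principle requires integrability only along the optimal control.

The statement of [12, Theorem 4.1] lists hypotheses H1–H6, while the abstract and the proof in [12] also require a convexity hypothesis, H7. We cover both readings. The single-problem proof uses H7, as [12] does. A separate argument, based on the same lemmas but involving a limit, proves the statement under H1–H6 alone.

Several ingredients come from earlier work. Mixing the two velocities, and checking feasibility by the mean value theorem, are taken from [12], where the mixing weight is constant in time. That an initial set with inward directions prevents degeneracy is a familiar observation (see, for example, [8]). The standard principle has been applied to a single reformulated problem to prove normality under other qualifications [7]. It is also known that the nonoptimal vector fields need less regularity than the optimal one (see [14]). The chattering used in the nonconvex case is classical [15]. What we add is the construction of the initial curve and of the switch.

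Section 2 recalls the problem and the standard maximum principle, and Section 3 states the theorem. Section 4 contains three elementary lemmas, proved in the appendix. Section 5 gives the single-problem proof, and Section 6 removes convexity.

## 2. THE MAXIMUM PRINCIPLE AND ITS DEGENERATE MULTIPLIERS

We study the problem

$$
(P)\quad\begin{cases}\text{Minimize } g(x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t) &\text{a.e. } t\in[0,1],\\
x(0)=x_0,\quad x(1)\in C,\\
h(t,x(t))\le 0 &\text{for all } t\in[0,1],\end{cases}
$$

over absolutely continuous $x:[0,1]\to\mathbb R^n$ and measurable $u:[0,1]\to\mathbb R^m$. Throughout, $(\bar x,\bar u)$ is a *local minimizer*: for some $\delta_0>0$, it minimizes the cost among admissible processes with $\|x-\bar x\|_{L^\infty}\le\delta_0$.

Write $\mathbb B$ for the closed unit ball and $\mathcal L\times\mathcal B^m$ for the product of the Lebesgue and Borel $\sigma$-algebras. The hypotheses of [12] are as follows, with positive constants $\delta',\epsilon',\epsilon_2,K_f,K_h$.

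**H1** For each $x$, $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable.

**H2** (a) For a.e. $t$ and all $u\in\Omega(t)$, $f(t,\cdot,u)$ is $k(t,u)$-Lipschitz on $\bar x(t)+\delta'\mathbb B$, where $k$ is $\mathcal L\times\mathcal B^m$ measurable and $\bar k(t):=k(t,\bar u(t))$ is integrable.
(b) For a.e. $t\in[0,\epsilon']$ and all $u\in\Omega(t)$, $f(t,\cdot,u)$ is $K_f$-Lipschitz on $x_0+\delta'\mathbb B$.

**H3** $g$ is Lipschitz on $\bar x(1)+\delta'\mathbb B$.

**H4** $\Omega$ has an $\mathcal L\times\mathcal B^m$ measurable graph.

**H5** $C$ is closed.

**H6** $h$ is upper semicontinuous in $t$ and $K_h$-Lipschitz in $x$. It is therefore jointly upper semicontinuous.

**H7** $f(t,x,\Omega(t))$ is convex for $t\in[0,\epsilon_2)$ and $x\in x_0+\epsilon_2\mathbb B$.

The limiting normal cone $N_S(x)$ to a closed set $S$ consists of the limits of vectors $\eta_i$ for which there are points $x_i\to x$ in $S$ and constants $M_i>0$ with $\eta_i\cdot(x'-x_i)\le M_i\|x'-x_i\|^2$ for all $x'\in S$. We denote the limiting subdifferential by $\partial$, and set

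$$
\partial_x^>h(t,x)=\operatorname{co}\{\lim \nabla_xh(t_i,x_i):\ (t_i,x_i)\to(t,x),\ 0<h(t_i,x_i)\to h(t,x)\}.
$$

This set lies in $K_h\mathbb B$ and is empty when $h(t,x)<0$.

A *multiplier set on $[a,1]$* consists of an absolutely continuous arc $p$, a finite nonnegative Borel measure $\mu$, a Borel function $\gamma$ and a scalar $\lambda\ge0$ such that

$$\mu([a,1])+\|p\|_{L^\infty}+\lambda>0,\tag{1}$$

$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{2}$$

$$-q(1)\in N_C(\bar x(1))+\lambda\,\partial g(\bar x(1)),\tag{3}$$

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\tag{4}$$

$$q(t)\cdot f(t,\bar x(t),\bar u(t))=\max_{u\in\Omega(t)}q(t)\cdot f(t,\bar x(t),u)\quad\text{a.e.}\tag{5}$$

Here $q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[a,1]}\gamma\,d\mu$. The second part of (4) follows from the first, since the set on its right is closed.

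The only necessary condition we use is the standard one, on which [12] also rests.

**Theorem 2.1** ([3, Theorem 9.3.1]). *Consider $(P)$ on an interval $[a,1]$, with the initial condition replaced by $x(a)\in\Gamma$ for a closed set $\Gamma$. If $(\bar x,\bar u)$ is a local minimizer and H1, H2(a) and H3–H6 hold, then there is a multiplier set on $[a,1]$ with $p(a)\in N_\Gamma(\bar x(a))$.*

It makes no difference whether $k$ and the graph of $\Omega$ are required to be Borel, since they become so after a change on a null set of times.

A multiplier set on $[0,1]$ is *nondegenerate* if

$$\mu((0,1])+\|q\|_{L^\infty}+\lambda>0.\tag{6}$$

If (6) fails, then $\lambda=0$, the measure $\mu$ is concentrated at $0$, and $p\equiv-\mu(\{0\})\gamma(0)$. By (1) and (4),

$$p(0)=-\beta\zeta\quad\text{for some }\beta>0\text{ and }\zeta\in\partial_x^>h(0,x_0).\tag{7}$$

## 3. THE CONSTRAINT QUALIFICATION AND THE MAIN RESULT

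The following condition is called $\mathbf{CQ}'_I$ in [12].

**CQ.** If $h(0,x_0)=0$, there are positive constants $K_u,\epsilon,\epsilon_1,\delta$ and a measurable selection $\hat u$ of $\Omega$ such that $f(t,x_0,\bar u(t))$ and $f(t,x_0,\hat u(t))$ lie in $K_u\mathbb B$ for a.e. $t\in[0,\epsilon)$, and

$$\zeta\cdot D(t)\le-\delta t\qquad\text{for all }t\in[0,\epsilon),\ \zeta\in Z.$$

Here

$$\Delta(t)=f(t,x_0,\hat u(t))-f(t,x_0,\bar u(t)),\qquad D(t)=\int_0^t\Delta(s)\,ds,$$

and $Z$ is the union of the sets $\partial_x^>h(s,x)$ over $s\in[0,\epsilon)$ and $x\in x_0+\epsilon_1\mathbb B$.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a local minimizer for $(P)$, and assume H1–H6 and CQ. Then there are multipliers $(p,\mu,\gamma,\lambda)$ on $[0,1]$ satisfying (2)–(5) and the nondegeneracy condition (6).*

The mechanism of the proof can be seen in one dimension.

**Example 3.2.** Minimize $-x(1)$ subject to $\dot x\in[-1,0]$, $x(0)=0$ and $x\le0$. The minimizer $\bar x\equiv0$ remains optimal if we allow $x(0)\in[-1,0]$. For the enlarged problem, Theorem 2.1 gives $p(0)\ge0$, which rules out (7).

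## 4. INWARD DIRECTIONS

This section does not use H7. If $\partial_x^>h(0,x_0)$ is empty, then (7) is impossible, and Theorem 2.1 with $\Gamma=\{x_0\}$ proves Theorem 3.1. We therefore assume that it is nonempty. Then $h(0,x_0)=0$ and $Z\neq\emptyset$.

Put $\kappa=\delta/(2K_h)$ and define the compact convex sets

$$W=\{w\in2K_u\mathbb B:\ \zeta\cdot w\le-\delta\text{ for all }\zeta\in Z\},\qquad V=W+\kappa\mathbb B.$$

By CQ, $D(t)\in tW$ for $0\le t<\epsilon$. Since $\emptyset\ne Z\subset K_h\mathbb B$,

$$\zeta\cdot v\le-\delta/2\quad\text{and}\quad\|v\|\ge\kappa\qquad\text{for all }v\in V,\ \zeta\in Z.\tag{8}$$

Under (7) we would have $p(0)\cdot v\ge\beta\delta/2$ for every $v\in V$. Hence *it suffices to find a multiplier set on $[0,1]$ with*

$$\min_{v\in V}\,p(0)\cdot v\le0.\tag{9}$$

Fix the constants

$$r=\min\{\delta_0,\delta',\epsilon_1,\epsilon_2\},\qquad A=K_u+K_fr,\qquad M=6AK_fe^{2K_f},$$

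$$0<T<\min\{1,\ \epsilon,\ \epsilon',\ \epsilon_2,\ r/(3A),\ \kappa/M,\ \kappa/2\},$$

omitting $\epsilon_2$ when H7 is not assumed. For a measurable weight $\sigma:[0,T]\to[0,1]$, define $x^\sigma$ and $w^\sigma$ on $[0,T]$ by

$$
\begin{aligned}
\dot x^\sigma&=(1-\sigma)f(t,x^\sigma,\bar u)+\sigma f(t,x^\sigma,\hat u),& x^\sigma(0)&=x_0,\\
\dot w^\sigma&=f(t,w^\sigma,\bar u),& w^\sigma(T)&=x^\sigma(T).
\end{aligned}
$$

Thus $w^\sigma$ reaches the same point as $x^\sigma$, using the optimal control from a displaced initial state.

**Lemma 4.1.** *These arcs exist, are unique, lie in $x_0+r\mathbb B$, and equal $\bar x$ when $\sigma=0$. Moreover $\|x^\sigma(t)-x_0\|\le r/3$. For two weights with difference $\rho=\sigma-\sigma'$, and all $t\in[0,T]$,*

$$\Big\|x^\sigma(t)-x^{\sigma'}(t)-\int_0^t\rho\Delta\Big\|\le Mt\int_0^t|\rho|,$$

$$\Big\|w^\sigma(t)-w^{\sigma'}(t)-\int_0^T\rho\Delta\Big\|\le MT\int_0^T|\rho|.$$

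**Lemma 4.2.** *Let $t\in[0,T]$ and $x\in x_0+r\mathbb B$. If $x-\bar x(t)\in cV$ for some $c\ge0$, then $h(t,x)\le0$.*

Call a continuous curve $\xi:[0,b]\to\mathbb R^n$, with $b>0$, *inward* if $\xi(y)-\xi(z)$ is a positive multiple of an element of $V$ whenever $z<y$.

**Lemma 4.3.** *If $\Gamma$ is the image of an inward curve $\xi$, then $\min_{v\in V}\eta\cdot v\le0$ for every $\eta\in N_\Gamma(\xi(0))$.*

## 5. PROOF OF THE MAIN RESULT FOR CONVEX VELOCITY SETS

In this section we assume H7.

**The initial curve.** For $y\in[0,T]$, let $x^y$ and $w^y$ be the arcs associated with the weight

$$\sigma_y(t)=\max\{y-t,0\}.$$

This weight vanishes on $[y,T]$, so $w^y=x^y$ there.

For $z<y$ we have $\rho:=\sigma_y-\sigma_z=\int_z^y\mathbf 1_{[0,s]}\,ds\ge0$. Fubini's theorem and the convexity of $W$ give

$$\int_0^t\rho\Delta=\int_z^yD(\min\{s,t\})\,ds\in\Big(\int_0^t\rho\Big)W.$$

Since $MT\le\kappa$, Lemma 4.1 yields, for all $t\in[0,T]$,

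$$x^y(t)-x^z(t)\in\Big(\int_0^t\rho\Big)V,\qquad w^y(t)-w^z(t)\in\frac{y^2-z^2}{2}\,V.\tag{10}$$

In particular, $y\mapsto w^y(0)$ is an inward curve starting at $x_0$. Let $\Gamma$ be its image.

Now take $z=0$ in (10). By Lemma 4.2, every $x^y$ satisfies the state constraint on $[0,T]$. By (8) and $T<\kappa/2$,

$$\|w^y(t)-\bar x(t)\|\ge\kappa y^2/2>t^3\qquad\text{for }y>0,\ t\in[0,y].\tag{11}$$

**The auxiliary problem.** Set

$$\chi(t,x)=\max\{0,\ 1-t^{-3}\|x-\bar x(t)\|\}\quad\text{for }0<t<T,$$

and $\chi=1$ at all other times. Let $(\tilde P)$ be obtained from $(P)$ by replacing the initial condition with $x(0)\in\Gamma$, and $f$ with

$$\tilde f(t,x,u)=\chi(t,x)f(t,x,u)+(1-\chi(t,x))f(t,x,\bar u(t)).$$

Then

$$\tilde f(t,\cdot,\bar u(t))=f(t,\cdot,\bar u(t)),\qquad\tilde f(t,\bar x(t),\cdot)=f(t,\bar x(t),\cdot).\tag{12}$$

The function $\tilde f$ satisfies H1. It also satisfies H2(a). For $u=\bar u(t)$, its Lipschitz constant is the integrable function $\bar k(t)$, by (12). For the other $u\in\Omega(t)$, the constant need only be finite and measurable. With $\ell=k(t,u)+\bar k(t)$, we may take

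$$\ell+t^{-3}\big(\|f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))\|+\delta'\ell\big).$$

**The process $(\bar x,\bar u)$ is a local minimizer for $(\tilde P)$.** It is admissible by (12). Let $(x,u)$ be any admissible process for $(\tilde P)$ with $\|x-\bar x\|_{L^\infty}\le r/2$. Then $x(t)\in x_0+r\mathbb B$ on $[0,T]$, and $x(0)=w^y(0)$ for some $y$.

We claim that $x=w^y$ on $[0,y]$. Let $[0,t_0]$ be the largest initial subinterval of $[0,y]$ on which they agree. If $t_0<y$, then (11) and continuity give $\chi(t,x(t))=0$ just after $t_0$. There $x$ and $w^y$ solve the same Lipschitz differential equation, so they agree beyond $t_0$. This contradiction proves the claim.

Consequently $x(y)=x^y(y)$, and we can define an absolutely continuous arc $x^*$ equal to $x^y$ on $[0,y]$ and to $x$ on $[y,1]$. It starts at $x_0$, ends at $x(1)\in C$, satisfies the state constraint, and stays within $r$ of $\bar x$.

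Its velocity is almost everywhere a convex combination of two elements of $f(t,x^*(t),\Omega(t))$, and after time $T$ it belongs to that set. By H7, the $\mathcal L\times\mathcal B^m$ measurable set

$$\{(t,u'):\ u'\in\Omega(t),\ f(t,x^*(t),u')=\dot x^*(t)\}$$

has a nonempty section for a.e. $t$. It therefore has a measurable selection, by Aumann's theorem [3, Section 2.3]. Thus $x^*$ is admissible for $(P)$, and $g(x(1))=g(x^*(1))\ge g(\bar x(1))$.

**Conclusion.** Apply Theorem 2.1 to $(\tilde P)$. By (12), the multiplier set obtained is also a multiplier set for $(P)$. It satisfies $p(0)\in N_\Gamma(x_0)$, so Lemma 4.3 gives (9). ∎

## 6. THE NONCONVEX CASE

We now prove Theorem 3.1 without H7, independently of Section 5. We use weights with values in $\{0,1\}$, for which $x^\sigma$ is a trajectory of the original system.

**Inward curves of reachable states.** Take an integer $j_0\ge1/T$. For $j\ge j_0$, split $I_j=(\frac1{j+1},\frac1j]$, up to a null set, into finitely many measurable cells on which the bounded function $\Delta$ has oscillation at most $1/j$. For $y\in[0,1]$, let $E_y$ consist of the leftmost fraction $y$ of every cell $S$:

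$$E_y=\bigcup_S\{t\in S:\ |S\cap[0,t]|<y|S|\},$$

where $|\cdot|$ denotes Lebesgue measure. In this section, $x^y$ is the trajectory with weight $\mathbf 1_{E_y}$.

Let $z<y$, $\theta=y-z$ and $\rho=\mathbf 1_{E_y\setminus E_z}$. On each cell,

$$\int_S(\rho-\theta)=0,\qquad\int_S|\rho-\theta|\le2\theta|S|.$$

If $t\in I_j$, then $1/j\le2t$ and $|I_j|\le2t^2$. The cells to the left of $I_j$ have total length at most $t$, and $\Delta$ oscillates by at most $t$ on each of them. Hence

$$\int_0^t\rho\le2\theta t,\qquad\Big\|\int_0^t(\rho-\theta)\Delta\Big\|\le(2+8K_u)\theta t^2.$$

Lemma 4.1 now gives

$$\|x^y(t)-x^z(t)-\theta D(t)\|\le(2M+2+8K_u)\theta t^2.$$

So there is $T_1\in(0,1/j_0]$, independent of $y$ and $z$, such that

$$x^y(t)-x^z(t)\in(y-z)\,t\,V\qquad\text{for }t\in[0,T_1].$$

By Lemma 4.2, every $x^y$ satisfies the state constraint on $[0,T_1]$. For $a\in(0,T_1]$, the curve $y\mapsto x^y(a)$ is inward and starts at $\bar x(a)$. Call its image $\Gamma_a$.

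Any process on $[a,1]$ starting in $\Gamma_a$ can be preceded by one of the $x^y$, and these stay within $\delta_0$ of $\bar x$. Therefore $(\bar x,\bar u)$ is a local minimizer for the problem on $[a,1]$ with $x(a)\in\Gamma_a$.

**Passage to the limit.** Choose $a_i\downarrow0$. Theorem 2.1 and Lemma 4.3 give multiplier sets $(p_i,\mu_i,\gamma_i,\lambda_i)$ on $[a_i,1]$ with $\min_{v\in V}p_i(a_i)\cdot v\le0$. Extend $p_i$ to $[0,a_i)$ by the constant $p_i(a_i)$, and $\mu_i,\gamma_i$ by zero. Then $p_i(0)$ satisfies (9). Normalize so that

$$\mu_i([0,1])+\|p_i\|_{L^\infty}+\lambda_i=1.$$

By (2), $\|\dot p_i\|\le(1+K_h)\bar k$. Along a subsequence, therefore, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, $\lambda_i\to\lambda$, and $\mu_i\to\mu$ weakly\*. The limits satisfy (1) and (9).

We use the following case of [3, Proposition 9.2.1]. Suppose $G\subset[0,1]\times\mathbb R^n$ is compact with convex sections, nonnegative measures $\mu_i$ converge weakly\* to $\mu$, and $(t,\gamma_i(t))\in G$ $\mu_i$-a.e. Then, along a subsequence, $\gamma_i\mu_i\to\gamma\mu$ weakly\* for a Borel function $\gamma$ with $(t,\gamma(t))\in G$ $\mu$-a.e.

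The graph of $t\mapsto\partial_x^>h(t,\bar x(t))$ is such a set $G$, by H6, a diagonal argument and Carathéodory's theorem. This gives (4). Since $\|\gamma_i\|\le K_h$ $\mu_i$-a.e., it also gives $q_i(t)\to q(t)$ at $t=1$ and wherever $\mu(\{t\})=0$. Conditions (3) and (5) follow.

Finally, by the sum rule, for a.e. $t>a_i$ the distance from $-\dot p_i(t)$ to the compact convex set on the right of (2) is at most $\bar k(t)\|q_i(t)-q(t)\|$. This tends to zero a.e., so Mazur's lemma gives (2). We have obtained a multiplier set satisfying (9). ∎

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 4.1.** For a.e. $t\in[0,T]$, the fields $f(t,\cdot,\bar u(t))$ and $f(t,\cdot,\hat u(t))$ are $K_f$-Lipschitz and bounded by $A$ on $x_0+r\mathbb B$. Since $3AT<r$, both arcs exist and are unique, with $\|x^\sigma(t)-x_0\|\le At$ and $\|w^\sigma(t)-x_0\|\le2AT$. By uniqueness, they equal $\bar x$ when $\sigma=0$.

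Put $d=x^\sigma-x^{\sigma'}$ and $R(t)=\int_0^t|\rho|$. Subtracting the differential equations gives

$$\|\dot d\|\le K_f\|d\|+2A|\rho|,\qquad\|\dot d-\rho\Delta\|\le K_f\|d\|+2K_fAt|\rho|.$$

The first inequality and Gronwall's lemma yield $\|d(t)\|\le2Ae^{K_f}R(t)$. Integrating the second, we obtain

$$\Big\|d(t)-\int_0^t\rho\Delta\Big\|\le2AK_f(e^{K_f}+1)\,tR(t),$$

which implies the first estimate.

The arcs $w^\sigma$ and $w^{\sigma'}$ solve the same equation and differ by $d(T)$ at time $T$. Gronwall's lemma, applied backwards, gives

$$\|w^\sigma(t)-w^{\sigma'}(t)-d(T)\|\le K_fTe^{K_f}\|d(T)\|\le2AK_fe^{2K_f}\,TR(T).$$

Adding the previous bound at time $T$ proves the second estimate. ∎

**Proof of Lemma 4.2.** Suppose $h(t,x)>0$. On the segment from $\bar x(t)$ to $x$, let $x'$ be the last point where $h(t,\cdot)\le0$. Lebourg's mean value theorem [16, Theorem 2.3.7] gives a point $x''$ strictly between $x'$ and $x$, and $\zeta\in\operatorname{co}\partial_xh(t,x'')$, such that

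$$\zeta\cdot(x-x')=h(t,x)-h(t,x')>0.$$

The set $\operatorname{co}\partial_xh(t,x'')$ is the convex hull of the limits of gradients of $h(t,\cdot)$ at points tending to $x''$ [16, Theorem 2.5.1]. As $h(t,x'')>0$, it follows that $\zeta\in\partial_x^>h(t,x'')\subset Z$. But $x-x'$ is a nonnegative multiple of an element of $V$, so (8) gives $\zeta\cdot(x-x')\le0$, a contradiction. ∎

**Proof of Lemma 4.3.** The function $\psi(\eta)=\min_{v\in V}\eta\cdot v$ is continuous. Take $\eta_i\to\eta$, points $\xi(z_i)\to\xi(0)$ and constants $M_i$ as in the definition of $N_\Gamma(\xi(0))$. Since $0\notin V$, we have $\xi(b)\ne\xi(0)$, so $z_i<b$ for large $i$.

For $y>z_i$, write $\xi(y)-\xi(z_i)=cv$ with $c>0$ and $v\in V$. Dividing the inequality that defines $\eta_i$ by $c$ gives

$$\psi(\eta_i)\le\eta_i\cdot v\le M_i\|v\|\,\|\xi(y)-\xi(z_i)\|.$$

As $V$ is bounded, letting $y\downarrow z_i$ gives $\psi(\eta_i)\le0$. Hence $\psi(\eta)\le0$. ∎
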